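# Tight Bounds for Robust Approximation by Local Search in the Interval Uncertainty Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interval uncertainty model, one solution has to be good for every choice of costs within given intervals. Klasing, Mömke and Naquin showed how to obtain such a solution from a local search with move covering parameter $d$ and a $\lambda$-approximation algorithm. Their guarantee is quadratic in $d$, and it also depends on an integrality gap and on the distortion of a potential. We give a $(4\lambda d+2,\,4\lambda d+2)$-robust approximation that uses neither an LP nor a well-behaved potential. Under our hypotheses, each of its two parameters is optimal up to an absolute constant unless $\mathrm{NP}=\mathrm{RP}$. For Weighted $k$-Set Cover we go below this general barrier, and improve their $(O(k^2\log^4k),O(k\log^3k))$ guarantee to $(7k+o(k),\,4k+o(k))$. This is optimal up to a factor $\log^{1+\varepsilon}k$ unless NP has randomized quasi-polynomial algorithms.

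## 1 Introduction

Many decisions are taken before their costs are known. Often no probability distribution is available, and all we have is a range for each cost. We then want a decision that will look reasonable in hindsight, whichever values occur.

Suppose, for example, that a city must choose contractors to clear snow from its districts, and that each contractor serves a fixed group of at most $k$ districts. This is an instance of $k$-Set Cover. The bill of contractor $i$ depends on the winter, and is only known to lie in $[\ell_i,u_i]$. A vector $w\in[\ell,u]$ of bills is a *scenario*, and $\mathrm{opt}_w$ is the cost of the best choice for that scenario.

The *regret* of a solution $S$ is $r_S=\max_{w\in[\ell,u]}(w(S)-\mathrm{opt}_w)$, and $\mathrm{MR}$ denotes the least regret of any solution. Following Ganesh, Maggs and Panigrahi [GMP], we call $S$ an *$(\alpha,\beta)$-robust approximation*, where $\alpha,\beta\ge1$, if
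$$w(S)\le\alpha\cdot\mathrm{opt}_w+\beta\cdot\mathrm{MR}\qquad\text{for all }w\in[\ell,u].$$

Klasing, Mömke and Naquin [KMN] gave a general way to compute such solutions. They assume a $\lambda$-approximation algorithm and an LP with integrality gap $\delta$. They also assume a local search with three properties: a well-behaved potential of distortion $\Lambda$, $d$-minimal move covering, and efficient move retrieval. Their main theorem then gives the guarantee
$$\big(17\lambda\delta d\Lambda[2\Lambda(9d+1)+1]+\lambda\delta,\ \ \lambda[17\delta d\Lambda+1]\big).$$
For Weighted $k$-Set Cover this is $(O(H_k^4k^2),O(H_k^3k))$, where $H_k$ is the $k$-th harmonic number.

**Our contributions.** We prove two upper bounds and a lower bound for each.

(1) We remove $\delta$ and $\Lambda$ from the general theorem and make it linear in $d$. The two remaining properties are defined in Section 3.1.

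**Theorem 1.** *Let $\mathcal P$ be a linear selection problem with a $\lambda$-approximation algorithm and a local search that has $d$-minimal move covering and efficient move retrieval. Then $\mathcal P$ has a polynomial-time $(4\lambda d+2,\,4\lambda d+2)$-robust approximation.*

(2) The product $\lambda d$ is the right answer. Neither parameter can be improved by more than a constant factor, even if the other is allowed to be arbitrarily large.

**Theorem 2.** *For all integers $d\ge\lambda\ge32$ there is a problem satisfying the hypotheses of Theorem 1 for which, unless $\mathrm{NP}=\mathrm{RP}$, every polynomial-time $(\alpha,\beta)$-robust approximation has $\min(\alpha,\beta)\ge2^{-12}\lambda d$.*

(3) In Weighted $k$-Set Cover, we seek a cheapest subfamily of a family $\Omega$ of sets of size at most $k$ that covers $\bigcup\Omega$. Theorem 1 gives $O(k\log k)$ in both parameters. A different algorithm pays for the approximation ratio only in lower-order terms.

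**Theorem 3.** *Weighted $k$-Set Cover has a deterministic $\big(7k+O(\sqrt k\log^2k),\ 4k+O(\sqrt k\log k)\big)$-robust approximation. Its running time is polynomial even when $k$ is part of the input.*

(4) A nearly linear dependence on $k$ is unavoidable, although the problem without uncertainty has an $H_k$-approximation.

**Theorem 4.** *Let $0<\varepsilon<1$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. Then Weighted $k$-Set Cover, with $k$ part of the input, has no polynomial-time $(\alpha,\beta)$-robust approximation with $\alpha+\beta=O(k/\log^{1+\varepsilon}k)$. It has none with $\alpha+\beta=O(k^{1-\varepsilon})$ even if the exponent of the running time may be polynomial in $k$.*

**Structure of the paper.** Section 2 fixes the notation and proves two lemmas used by both algorithms. Sections 3 and 4 prove Theorems 1 and 2. Section 5 treats Weighted $k$-Set Cover. The construction behind Theorem 4 is in the appendix.

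**Related Work.** For problems that can be solved exactly in polynomial time, Kasperski and Zieliński [KZ06] showed that optimizing the midpoint scenario is $(1,2)$-robust. They recently proved constant-factor lower bounds for several such problems [KZ26]. Robust approximation of NP-hard problems began with [GMP], which obtains $(4.5,3.75)$ for TSP and $(2755,64)$ for Steiner Tree. The framework of [KMN], our closest predecessor, abstracts the Steiner Tree algorithm and applies it to the Set Cover local search of Gupta, Lee and Li [GLL]. Both [GMP] and [KMN] solve a regret LP with an approximate separation oracle. We compare our solution directly with one of minimal regret.

The inequality that we extract from local search is the *difference approximation* of [GMP]. The same inequality defines the certified algorithms of Makarychev and Makarychev [MM]. Angelidakis et al. [AAB+] study these for Independent Set, and show that stable instances of that problem are hard under the planted clique conjecture.

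Our lower bounds combine several known tools. Hiding a solution through a list-decodable encoding of a unique witness is an idea of Dobzinski and Vondrák [DV]. PCPs with a unique correct proof have been used to show hardness of stable instances [FKS, Par]. The appendix uses arithmetization in the style of [BFL], tests along low-degree manifolds and alphabet reduction as in [MoR, DH], and random sparsification as in [LM].

## 2 Regret in linear selection problems

An instance of a *linear selection problem* specifies a set $\Omega$ of $n$ items and a nonempty family of subsets of $\Omega$, the *solutions*. The family does not depend on the weights. All weights are nonnegative rationals, and we scale them to integers when convenient. Logarithms are in base two.

Throughout, $M$ is a solution of regret $\mathrm{MR}$, and
$$\Delta=u-\ell,\qquad L=\mathrm{opt}_\ell,\qquad B=L+\mathrm{MR}.$$
Our algorithms know none of $M$, $L$ and $B$.

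The difference $w(S)-w(T)$ is largest when $w=u$ on $S\setminus T$ and $w=\ell$ on $T\setminus S$. Hence
$$r_S=\max_T\,[u(S\setminus T)-\ell(T\setminus S)]=\max_T\,[\Delta(S\setminus T)+\ell(S)-\ell(T)].\tag{1}$$
In particular, every solution $T$ satisfies
$$u(M\setminus T)\le\mathrm{MR}+\ell(T\setminus M),\qquad\Delta(M\setminus T)\le\mathrm{MR}+\ell(T)-\ell(M).\tag{2}$$
Taking $T$ optimal for $\ell$ gives $\ell(M)\le B$.

**Lemma 5.** *If $u(S\setminus M)\le aL+b\,\mathrm{MR}$ with $a,b\ge0$, then $S$ is an $(a+1,b+1)$-robust approximation.*

*Proof.* For every scenario $w$, we have $w(S)\le w(M)+u(S\setminus M)$, $w(M)\le\mathrm{opt}_w+\mathrm{MR}$ and $L\le\mathrm{opt}_w$. ∎

The objectives of our local searches can be much larger than $B$. We therefore cannot stop as soon as the relative improvement is small. The next lemma provides a stopping rule.

**Lemma 6.** *Let $\Phi$ be a nonnegative integer function on a finite set of states. Suppose that each state $X$ has a successor $X^+$ with gain $g(X)=\Phi(X)-\Phi(X^+)\ge0$. Suppose also that, for some $P\ge1$,*
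$$\Phi(X)-\min\Phi\le P\,(B+g(X))\qquad\text{for all }X.$$
*Let $0<\eta\le1$, and take $\lceil(2P/\eta)\ln(\Phi(X_0)+1)\rceil$ steps from a state $X_0$. Then the visited state of smallest gain has gain at most $\eta B$.*

*Proof.* If $g(X)>\eta B$, then $\Phi(X)-\min\Phi\le2Pg(X)/\eta$. The step from $X$ thus multiplies $\Phi-\min\Phi$ by at most $1-\eta/(2P)$. If this happens at every step, the last state has $\Phi-\min\Phi<1$. It is then a minimizer, and its gain is $0$. ∎

## 3 A local search gives an $(O(\lambda d),O(\lambda d))$-robust approximation

### 3.1 Prerequisites

A local search assigns to each solution $S$ a set $\Pi_S$ of solutions, its *moves*. We take $S\in\Pi_S$. For a solution $T$, let $\Pi_S^T=\{S'\in\Pi_S:S'\setminus S\subseteq T\}$.

**Property 7 ($d$-minimal move covering).** *For all solutions $S$ and $T$, there are coefficients $\mu:\Pi_S^T\to\mathbb R_{\ge0}$ such that:*

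1. *for each $i\in S\setminus T$, the moves that remove $i$ have total coefficient at least $1$;*
2. *for each $i\in T\setminus S$, the moves that add $i$ have total coefficient at most $d$;*
3. *the sum of all coefficients is at most $n$.*

**Property 8 (Efficient move retrieval).** *For every fixed $\varepsilon>0$, given a solution $S$ and weights $c\ge0$, one can find in polynomial time a move $S_1\in\Pi_S$ with*
$$c(S)-c(S_1)\ge c(S\setminus S')-(1+\varepsilon)\,c(S'\setminus S)\qquad\text{for all }S'\in\Pi_S.$$

Property 7 is that of [KMN], except that we also allow moves that add nothing. Retrieval is stated in [KMN] with thresholds on two additive potentials. Property 8 is the inequality that their forward and backward phase analyses draw from it, and we need it for only one weight vector at a time. It holds whenever a cheapest move can be found in polynomial time.

**Lemma 9.** *Under Properties 7 and 8, every solution $T$ satisfies*
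$$c(S\setminus T)\le(1+\varepsilon)d\,c(T\setminus S)+n\,(c(S)-c(S_1)).$$

*Proof.* Taking $S'=S$ shows that $c(S)-c(S_1)\ge0$. Multiply the inequality of Property 8 by $\mu(S')$, sum over $\Pi_S^T$, and apply the three conditions of Property 7. ∎

### 3.2 The algorithm

We minimize the single weight function
$$c=\Delta+2\lambda\ell.$$
Besides local moves, we allow a jump computed by the approximation algorithm. For a solution $S$, set $c^S_i=2\lambda\ell_i$ if $i\in S$, and $c^S_i=c_i$ otherwise. Let $\varepsilon=1/(8\lambda d)$ and $d'=(1+\varepsilon)d$.

> **Algorithm 1.** The successor of a solution $S$ is the $c$-cheapest of
>
> - the move $S_1$ retrieved for $S$ and $c$, and
> - a $\lambda$-approximate solution $S_2$ for the weights $c^S$.
>
> Start from any solution. Run the process of Lemma 6 with $\Phi=c$, $P=4\lambda(d'+1)+n$ and $\eta=1/(2(d'+n))$. Return the visited solution of smallest gain.

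### 3.3 Analysis

The jump ensures that $S$ misses little of $M$. The local moves then ensure that $S$ contains little else.

**Lemma 10.** *A solution $S$ of gain $g$ satisfies*
$$c(M\setminus S)\le4\lambda B+g\qquad\text{and}\qquad c(S\setminus M)\le4\lambda d'B+(d'+n)g.$$

*Proof.* We have $c(S_2)\le c^S(S_2)+\Delta(S)$ and $c^S(S_2)\le\lambda c^S(M)$. Therefore
$$g\ge c(S)-c(S_2)\ge2\lambda\ell(S)-\lambda\big(2\lambda\ell(M)+\Delta(M\setminus S)\big).$$
As $\lambda\ge1$, this gives $2\ell(S)\le2\lambda\ell(M)+\Delta(M\setminus S)+g$. By (2), we also have $2\Delta(M\setminus S)\le2\,\mathrm{MR}+2\ell(S)-2\ell(M)$. Adding the two inequalities yields
$$\Delta(M\setminus S)\le2\,\mathrm{MR}+(2\lambda-2)\ell(M)+g.$$
Hence $c(M\setminus S)\le2\,\mathrm{MR}+(4\lambda-2)\ell(M)+g\le4\lambda B+g$. The second bound follows from Lemma 9 with $T=M$. ∎

*Proof of Theorem 1.* Let $S^*$ minimize $c$. Its gain is $0$, so Lemma 10 gives, for every solution $S$,
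$$c(S)-c(S^*)\le c(S\setminus M)+c(M\setminus S^*)\le4\lambda(d'+1)B+(d'+n)g(S).$$
Thus Lemma 6 applies. After polynomially many steps, the algorithm returns a solution $S$ of gain at most $\eta B$. Since $u\le c$,
$$u(S\setminus M)\le(4\lambda d'+\tfrac12)B=(4\lambda d+1)B.$$
Lemma 5 completes the proof. ∎

## 4 The product $\lambda d$ is necessary

We build a problem whose solutions are easy to optimize over, except for two special ones that encode a satisfying assignment. An approximation algorithm can do without the special solutions. A robust algorithm that beats $\lambda d$ by a large enough constant has to find one.

### 4.1 Prerequisites

Call a 3CNF formula *unambiguous* if it has at most one satisfying assignment. We use two published results.

- **Isolation [VV].** There is a randomized polynomial-time reduction from SAT to 3SAT that preserves unsatisfiability. It maps a satisfiable formula to a uniquely satisfiable one with inverse-polynomial probability.
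- **List decoding [GS].** Given $P$ distinct points of $\mathbb F^2$, one can list all polynomials of degree at most $\nu$ whose graph contains more than $\sqrt{\nu P}$ of them. The time is polynomial in $P$, $\nu$ and $|\mathbb F|$.

Let $2\le K\le q$ be powers of two, and let $\mathbb F$ be the field of size $q$. Fix an efficiently computable map $\mathbb F\to[K]$ with fibres of equal size. Let $\mathcal H$ be the family of its compositions with the $q^2$ affine maps $\mathbb F\to\mathbb F$. For a uniform $h\in\mathcal H$, the values $h(y)$ are uniform and pairwise independent. The following is a standard Johnson-type bound.

**Lemma 11.** *Let $\psi:\mathcal H\times[K]\to[0,1]$ and $\theta>0$. At most $K/\theta^2$ values $y\in\mathbb F$ satisfy $|\mathbb E_h\psi(h,h(y))-\mathbb E_{h,j}\psi(h,j)|\ge\theta$.*

*Proof.* Use the inner product $\langle f,f'\rangle=\mathbb E_h\sum_jf(h,j)f'(h,j)$. The functions $\phi_y(h,j)=\mathbf 1[h(y)=j]-1/K$ are pairwise orthogonal and have norm at most $1$. The deviation in the statement is $|\langle\psi,\phi_y\rangle|$. By Bessel's inequality, $\sum_y\langle\psi,\phi_y\rangle^2\le\|\psi\|^2\le K$. ∎

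### 4.2 The problem

Let $a$ and $b$ be the largest powers of two with $a\le\lambda/16$ and $b\le d/4$. Then $a\ge2$, $b\ge4a$ and $ab/16\ge2^{-12}\lambda d$.

An instance is a formula $\varphi$ on $\nu$ variables that is promised to be unambiguous. Set $K=2b$ and $\theta=1/(8ab)$, and let $q$ be the least power of two above $\nu K/\theta^4$. Put $N=q^3$ and $m=N/b$. Note that $m\ge8a$ and $am\le N/4$.

The items form two disjoint copies $V$ and $U$ of $\mathbb F\times\mathcal H$. Fix a set $U_0\subseteq U$ of size $m$. For a set $S$ of items, write $J_S=V\setminus S$ and $A_S=S\cap U$. Call $S$ *regular* if
$$m\le|J_S|=|A_S|\le am.$$
If $\varphi$ is unsatisfiable, the solutions are the regular sets.

Suppose that $x$ satisfies $\varphi$. Let $f_x$ be the univariate polynomial over $\mathbb F$ with coefficient vector $x$. The set $G_j=\{(t,h):h(f_x(t))\le j\}$ has size $jN/K$. Let $X\subseteq X'$ be the copies of $G_{K/a}$ and $G_{K/2}$ in $V$, and let $W$ be the copy of $G_1$ in $U$. Thus
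$$|X|=N/a,\qquad|X'|=N/2,\qquad|W|=m/2.$$
The solutions are now the regular sets $S$ with $|J_S\cap X|\le2|J_S|/a$, together with the two *special* sets
$$M_1=X\cup W,\qquad M_2=X'\cup U_0.$$

A cheapest regular set can be found by enumerating $|J_S|$ and sorting the items. If $x$ is known, we can find a cheapest solution by also enumerating $|J_S\cap X|$ and comparing with $M_1$ and $M_2$.

### 4.3 Analysis

When $\varphi$ is satisfiable, call a subset $Y$ of $V$ or of $U$ *balanced* if
$$\big||Y\cap G_j|-j|Y|/K\big|\le m/(4a)=2\theta N\qquad\text{for all }j\in[K].$$

**Lemma 12.** *There is a polynomial-time decoder that, given $\varphi$ and $Y$, either fails or returns a satisfying assignment. It succeeds whenever $\varphi$ is satisfiable and $Y$ is not balanced.*

*Proof.* Try every $j$. For each $t\in\mathbb F$, apply Lemma 11 to $\psi(h,i)=\mathbf 1[(t,h)\in Y,\ i\le j]$. This gives a list of at most $K/\theta^2$ values, which we compute by enumeration.

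The quantity $(|Y\cap G_j|-j|Y|/K)/N$ is the average over $t$ of the signed deviation at $y=f_x(t)$, and each deviation lies in $[-1,1]$. If this average exceeds $2\theta$ in absolute value, then $f_x(t)$ is in the list of $t$ for at least $\theta q$ values of $t$. Since $\theta q>\sqrt{\nu qK/\theta^2}$, list decoding finds $f_x$. We test every candidate against $\varphi$. ∎

Let $J\subseteq V$ and $A\subseteq U$ be balanced, with $|J|\ge m$ and $|A|\le am$. The definition gives
$$\frac{3|J|}{4a}\le|J\cap X|\le\frac{5|J|}{4a},\qquad|J\cap X'|\ge\frac m4,\qquad|W\setminus A|\ge\frac m2-\frac{am}{2b}-\frac m{4a}\ge\frac m4.\tag{3}$$
If $S$ is special, then $J_S$ is disjoint from $X$ and has size at least $N/2$. So the decoder succeeds on $J_S$.

**Lemma 13.** *The problem has a $2a$-approximation algorithm. It also has a local search with $4b$-minimal move covering and efficient move retrieval.*

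*Proof.* **Approximation.** Given weights $c$, let $S_0$ be a cheapest regular set. Let $Y_t$ consist of the $t$ heaviest items of $V$, and let $A_0$ consist of the $m$ lightest items of $U$. Run the decoder on $J_{S_0}$, on $A_0$ and on every $Y_t$. If it finds $x$, solve the instance exactly. Otherwise return $S_0$.

Only the case where $\varphi$ is satisfiable and all these sets are balanced needs an argument. By (3), $S_0$ is a solution, so it remains to compare it with the special sets. We have
$$c(S_0)\le c(V\setminus Y_m)+c(A_0).$$
By (3), $|Y_t\setminus Y_m|\le2a|Y_t\cap X|$ for every $t$. On $V$, the vector $c$ is a nonnegative combination of the indicators of the sets $Y_t$. Hence $c(V\setminus Y_m)\le2a\,c(X)\le2a\,c(X')$. Moreover, $c(A_0)\le c(U_0)$, and $c(A_0)\le4c(W)$ because $|W\setminus A_0|\ge m/4$. So $c(S_0)\le2a\min(c(M_1),c(M_2))$.

**Moves.** If the decoder succeeds on $J_S$ or on $A_S$, let $\Pi_S$ contain all solutions. Move covering then holds with $\mu(T)=1$.

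Otherwise $S$ is regular. Let $\Pi_S$ consist of $S$ and all regular sets obtained from $S$ by swapping one item for another. These sets are solutions, because in the satisfiable case (3) and $m\ge8a$ give $|J_S\cap X|+1\le2(|J_S|-1)/a$. In both cases, a cheapest move can be found in polynomial time.

**Move covering by swaps.** For each $i\in S\setminus T$, we name a set of partners in $T\setminus S$. We spread a total coefficient of $1$ evenly over the swaps of $i$ with its partners.

- *$T$ is regular.* Match $S\setminus T$ with $T\setminus S$, using as many pairs inside $V$ or inside $U$ as possible. Each remaining pair moves $|A_S|$ towards $|A_T|$.
- *$T=M_1$.* The partners of $i$ are $W\setminus A_S$, unless $i\in V$ and $|A_S|=am$. In that case they are $J_S\cap X$, which has size at least $3m/4$.
- *$T=M_2$.* The partners of $i$ are $J_S\cap X'$, unless $i\in U$ and $|A_S|=m$. In that case use a bijection from $A_S\setminus U_0$ to $U_0\setminus A_S$.

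All these swaps give regular sets, and the total coefficient is at most $|S|=N$. An item used in a matching or bijection is added with coefficient $1$. Every other partner set has size at least $m/4$ by (3), so its items are added with coefficient at most $4N/m=4b$. ∎

*Proof of Theorem 2.* Since $2a\le\lambda$ and $4b\le d$, the problem satisfies the hypotheses of Theorem 1.

Let $\varphi$ be satisfiable, and give each item of $V$ the interval $[0,1]$. The items of $U$ will have fixed weights. Let $w$ be the scenario that is $0$ on $X'$ and $1$ on $V\setminus X'$. Every regular set $S$ has
$$w(S)\ge N/2-am\ge bm/4.$$

First give every item of $U$ the weight $4/a$. For a regular solution $T$,
$$\Delta(M_1\setminus T)+\ell(M_1)-\ell(T)=|J_T\cap X|+\frac{2m}a-\frac{4|J_T|}a\le0.$$
For $T=M_2$, the left-hand side is $-2m/a$. Thus $\mathrm{MR}=0$ by (1), while $\mathrm{opt}_w\le w(M_1)=2m/a$. If $\alpha<ab/16$, a robust algorithm must return a special set, whatever $\beta$ is.

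Now lower the weights on $U_0$ to $0$. This decreases each $\ell(T)$ by at most $4m/a$ and does not increase $\ell(M_1)$, so $\mathrm{MR}\le4m/a$. Also, $\mathrm{opt}_w=w(M_2)=0$. If $\beta<ab/16$, a robust algorithm must return a special set, whatever $\alpha$ is.

Neither choice of intervals depends on $x$, and the decoder recovers $x$ from a special set. So if $\min(\alpha,\beta)<ab/16$, we can find the satisfying assignment of an unambiguous formula in polynomial time. By isolation, $\mathrm{NP}=\mathrm{RP}$. ∎

## 5 Application to Weighted $k$-Set Cover

The items are now sets of at most $k$ *elements*, where $k\ge2$. An element is *private* to a set $s$ of a family if $s$ is the only set of the family that contains it.

For covers $S$ and $T$, each $s\in S\setminus T$ can be replaced by at most $k$ sets of $T$ that cover its private elements. These moves give $k$-minimal move covering, as in [KMN]. The greedy algorithm finds a cover of weight at most $H_k$ times that of any fractional cover [Chv]. For fixed $k$, Theorem 1 therefore gives $4kH_k+2$ in both parameters.

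The factors multiply because the current solution can miss weight of order $H_kB$ from $M$, and the local moves amplify this error by $k$. We avoid this by postponing the approximation algorithm. The local search works only on a family $Z$ with $\ell(Z)=O(L)$, and it may leave elements uncovered for a penalty. It then misses only $O(B)$ of the weight of $M\cap Z$. We choose $Z$ so that $M\setminus Z$ is light enough for the greedy algorithm to finish the cover.

### 5.1 The algorithm

Let $z$ be an optimal fractional cover for the weights $\ell$, and put
$$Z=\{s\in\Omega:z_s>2/5\}.$$
Then $\ell^Tz\le L$ and $\ell(Z)\le5L/2$. For an element $e$, let $\pi_e=\min\{\ell_t:e\in t,\ t\notin Z\}$, where $\min\varnothing=\infty$. For $C\subseteq Z$, let $E(C)$ be the set of elements that $C$ leaves uncovered, and define
$$\Phi(C)=u(C)+2\pi(E(C)).$$
The states are the families $C\subseteq Z$ with $\Phi(C)<\infty$. In particular, $Z$ is a state. There are two kinds of moves.

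- **Add** a set $t\in Z\setminus C$.
- **Drop** a set $s\in C$. For each element $e$ private to $s$ in $C$, let
$$y_e=\min\big(2\pi_e,\ \min\{u_t:e\in t,\ t\in Z\setminus C\}\big).$$
The move is available if all these values are finite. It removes $s$, and for each such $e$ with $y_e<2\pi_e$ it adds a set attaining $y_e$.

> **Algorithm 2.**
>
> 1. Compute $z$, $Z$ and $\pi$.
> 2. Let the successor of a state be the best of that state and its at most $n$ moves. Run the process of Lemma 6 from $Z$, with $P=14kn$ and $\eta=1/((k+1)n)$. Let $C$ be the visited state of smallest gain.
> 3. Cover $E(C)$ greedily with the weights $u$. Return the chosen sets together with $C$.

### 5.2 Analysis

**Lemma 14.** $u(M\setminus Z)\le6\sqrt k\,(\mathrm{MR}+10H_kL)$.

*Proof.* Let $e$ be an element not covered by $Z$. The sets containing $e$ have total $z$-mass at least $1$, and each has mass at most $2/5$. Sort them by decreasing mass. The shortest prefix of mass at least $1/5$ has mass at most $2/5$. Removing such a prefix twice splits these sets into three *groups* of $e$, each of mass at least $1/5$.

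Form a random family $J_0$ by including each set of $\Omega\setminus Z$ independently with probability $p=1/(4\sqrt k)$. Call $e$ *endangered* if each of its three groups has more than half of its mass in $J_0$. Elements covered by $Z$ are never endangered. Let $J$ consist of the sets of $J_0$ that contain no endangered element.

By Markov's inequality, a given group has more than half of its mass in $J_0$ with probability at most $2p$. Let $s\notin Z$. For each $e\in s$ not covered by $Z$, two groups of $e$ avoid $s$, and they are sampled independently. A union bound over the elements of $s$ gives
$$\Pr[s\in J]\ge p\,(1-4kp^2)\ge\frac1{6\sqrt k}.$$

For every outcome, the restriction of $10z$ to $\Omega\setminus J$ is a fractional cover. Indeed, elements covered by $Z$ keep mass at least $2/5$, and endangered elements keep all their mass. Every other element keeps at least half of one group. So there is a cover $T$ disjoint from $J$ with $\ell(T)\le10H_kL$. By (2), $u(M\cap J)\le\mathrm{MR}+10H_kL$. Taking expectations proves the lemma. ∎

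**Lemma 15.** *Let $C$ be a state of gain $g$, and let $M'=(M\cap Z)\setminus C$. Then:*

1. $u(M')\le5L+2\,\mathrm{MR}+ng$;
2. $u(C\setminus M)\le7kL+4k\,\mathrm{MR}+(k+1)ng$;
3. $\Phi(C)-\min\Phi\le14kn\,(B+g)$.

*Proof.* **Part 1.** Let $E'$ consist of the elements of $E(C)$ that lie in a set of $M'$. Adding $t\in M'$ gains at most $g$, so $2\pi(t\cap E(C))\le u_t+g$. Summing over $M'$ gives
$$2\pi(E')\le u(M')+ng.\tag{4}$$
Let $T$ consist of $C$, of $M\setminus Z$, and of a set outside $Z$ attaining $\pi_e$ for each $e\in E'$. Every element of $E(C)\setminus E'$ lies in a set of $M\setminus Z$, so $T$ is a cover. It contains no set of $M'$. By (2) and (4),
$$u(M')\le\mathrm{MR}+\ell(Z)+\pi(E')\le\mathrm{MR}+\tfrac52L+\tfrac12\big(u(M')+ng\big).$$
Rearranging gives the claim.

**Part 2.** Let $s\in C\setminus M$, and let $e$ be private to $s$ in $C$. Choose a set $t\in M$ that contains $e$. Then $t\notin C$. Either $t\in M'$ and $y_e\le u_t$, or $t\in M\setminus Z$ and $y_e\le2\ell_t$. In particular, dropping $s$ is available. This move decreases $\Phi$ by at least $u_s-\sum_ey_e$, so
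$$u_s\le g+\sum_{e\text{ private to }s}y_e.$$
Sum over $s\in C\setminus M$. An element is private to at most one set, so each $t$ is charged at most $k$ times. Therefore
$$u(C\setminus M)\le k\,u(M')+2k\,\ell(M)+ng.$$
Now use Part 1 and $\ell(M)\le L+\mathrm{MR}$.

**Part 3.** Since $M\setminus Z$ covers $E(C)\setminus E'$, we have $\pi(E(C)\setminus E')\le k\ell(M)\le kB$. Also, $u(C)=u(M\cap Z)-u(M')+u(C\setminus M)$. Together with (4) and Part 2, this gives
$$\Phi(C)\le u(M\cap Z)+9kB+(k+2)ng.$$
A minimizer $C^*$ has gain $0$. By Part 1, $\Phi(C^*)\ge u(C^*)\ge u(M\cap Z)-5B$. Subtracting proves the claim. ∎

*Proof of Theorem 3.* By Part 3 of Lemma 15, Lemma 6 applies. So step 2 finds, in polynomial time, a state $C$ with $(k+1)ng\le B$. The family $M\setminus C=(M\setminus Z)\cup M'$ covers $E(C)$. The output $S$ therefore satisfies
$$\begin{aligned}
u(S\setminus M)&\le u(C\setminus M)+H_k\big(u(M\setminus Z)+u(M')\big)\\
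&\le7kL+4k\,\mathrm{MR}+B+H_k\big(6\sqrt k\,(\mathrm{MR}+10H_kL)+6B\big).
\end{aligned}$$
Lemma 5 gives the stated guarantee. ∎

### 5.3 A nearly matching lower bound

An ordinary gap reduction is not enough for a lower bound here. If an instance has many very different good solutions, then $\mathrm{MR}$ is large and the robust guarantee says little. We need instances in which there is essentially one cheap way to omit many uncertain sets. The following lemma, proved in Appendix A, supplies them.

**Lemma 16.** *Let $\varphi$ be an unambiguous formula on $\nu$ variables, with $\nu$ sufficiently large. Let $K\ge\log^8\nu$ be a power of two, and set*
$$\zeta=\lceil\log^7\nu\cdot\log K\rceil,\qquad\kappa=6\zeta/K.$$
*In randomized time $2^{O(\zeta)}$, one can construct an integer $N\ge1$ and a Set Cover instance. Its sets are* label sets*, with interval $[0,1]$, and* test sets*, with fixed weight $\kappa$. If $\varphi$ is satisfiable, $N$ of the label sets are designated (in the analysis) as* canonical*; otherwise none is. With probability at least $0.9$:*

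1. *every set has at most $3K$ elements;*
2. *if $\varphi$ is satisfiable, some cover $M^*$ consists of all non-canonical label sets and $N$ test sets;*
3. *every cover $T$ omits at most $\ell(T)+\kappa N$ non-canonical label sets.*

*Proof of Theorem 4.* Let $k=3K$. For the first claim, take $\log K=\lceil\log^{14/\varepsilon}\nu\rceil$, so that $\zeta=O(\log^{1+\varepsilon/2}K)$. For the second, let $K$ be the least power of two above $\log^{8/\varepsilon}\nu$, so that $\zeta=o(K^\varepsilon)$. In either case, the supposed algorithm has $(\alpha+\beta)\kappa\le1/4$ for large $\nu$. The reduction and the algorithm together run in time $2^{\mathrm{polylog}\,\nu}$.

Assume that the three conclusions of Lemma 16 hold. Define the *score* of a cover $S$ as the number of label sets it omits, minus $\ell(S)$. If $\varphi$ is unsatisfiable, every cover has score at most $\kappa N\le N/8$.

Suppose that $\varphi$ is satisfiable. By (1) and conclusion 3,
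$$\mathrm{MR}\le r_{M^*}\le\max_T\big[(\ell(T)+\kappa N)+\kappa N-\ell(T)\big]=2\kappa N.$$
Let $w$ be $1$ on the canonical label sets and $0$ on the other label sets. Then $\mathrm{opt}_w\le w(M^*)=\kappa N$. The output $S$ thus has $w(S)\le(\alpha+2\beta)\kappa N\le N/2$, and its score is at least $N-w(S)\ge N/2$.

The score of the output therefore decides unambiguous formulas with error probability at most $0.1$. Repetition and isolation give $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. ∎

## 6 Conclusion

Move covering, move retrieval and a $\lambda$-approximation give a robust guarantee of $O(\lambda d)$ in each parameter, and in general nothing better. For Weighted $k$-Set Cover, the best common value of the two parameters lies between $k/\log^{1+\varepsilon}k$ and $O(k)$, under the assumption of Theorem 4.

Some questions remain. Theorem 4 bounds only the larger parameter, and it lets $k$ grow with the instance. We do not know whether the same bound holds for each parameter separately, or for every large fixed $k$. The problem in Theorem 2 is artificial, and Theorem 3 shows that natural problems can behave better. It would be useful to identify the covering problems for which the two losses add instead of multiplying.

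## A Proof of Lemma 16 and supporting lemmas

We use the line-point test of Harsha, Kumar, Saptharishi and Sudan. The *agreement* of two functions on $\mathbb F^m$ is the fraction of points where they are equal. An undefined value is equal to nothing.

**Theorem 17 ([HKSS, Theorem 1.5]).** *There is a constant $\tau>0$ such that the following holds for every field $\mathbb F$ of size $q$, all $m$ and $D$, and all $\varepsilon_1>\varepsilon_0>(D/q)^\tau$. Let $f:\mathbb F^m\to\mathbb F$, and assign to each line a univariate polynomial of degree at most $D$. Suppose that, at a random point of a random line, $f$ equals the polynomial of the line with probability at least $\varepsilon_1$. Then $f$ has agreement at least $\varepsilon_1-\varepsilon_0$ with an $m$-variate polynomial of total degree at most $D$.*

### A.1 A system with at most one solution

**Lemma 18.** *Let $m=3\lceil\log\nu\rceil+4$ and $D=3m$, and let $|\mathbb F|>m$. From $\varphi$ one can efficiently construct affine maps $\rho_1,\dots,\rho_r:\mathbb F^m\to\mathbb F^m$, with $r=O(m)$, and $O(m)$ identities*
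$$\Psi\big(z,Q(\rho_1(z)),\dots,Q(\rho_r(z))\big)=0$$
*in an unknown $m$-variate polynomial $Q$. Each $\Psi$ has degree $O(m)$ in $z$ and degree at most $3$ in its other arguments. If $\varphi$ is unsatisfiable, no polynomial satisfies all the identities formally. Otherwise exactly one polynomial $Q^*$ does, and its total degree is at most $D$.*

*Proof.* Let $m_0=\lceil\log\nu\rceil$. Pad $\varphi$ with variables that are forced to be true, and index its variables by $\{0,1\}^{m_0}$. For each variable $v$, add the clause $(v=0)\vee(v=1)\vee(v=1)$.

Write $x=(x^1,x^2,x^3,b_1,b_2,b_3)\in\mathbb F^{m-1}$, with $x^j\in\mathbb F^{m_0}$. A Boolean point $x$ describes the clause "for some $j$, variable $x^j$ has value $b_j$". Let $\Theta$ be the multilinear extension of the indicator of the clauses of $\varphi$. Define
$$\mathsf L_iP=(1-x_i)P|_{x_i=0}+x_iP|_{x_i=1}.$$
Consider the following identities in polynomials $A,P_0,\dots,P_{m-1}$, for $1\le i\le m-1$:
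$$A(x)=A(x^1,0),\qquad A=\mathsf L_iA,$$
$$P_0(x)=\Theta(x)\prod_{j=1}^3\big(A(x^j,0)-b_j\big),\qquad P_i=\mathsf L_iP_{i-1},\qquad P_{m-1}=0.$$

The first line says that $A$ is a multilinear polynomial in $x^1$ alone. The polynomials $P_i$ are determined by $A$, and $P_{m-1}$ is the multilinear extension of the values of $P_0$ on the Boolean cube. So $P_{m-1}=0$ holds exactly when the values of $A$ on the cube satisfy every clause. The added clauses force these values to be Boolean. Solutions of the system thus correspond bijectively to satisfying assignments. All the polynomials of a solution have individual degrees at most $2$.

Finally, fix $m+1$ distinct field elements. Represent the $m+1$ unknowns as the restrictions of one polynomial $Q(x,y)$ to these values of $y$. Add the Lagrange interpolation identity that expresses $Q(x,y)$ in terms of these restrictions. It determines $Q$, whose total degree is at most $2(m-1)+m\le D$. The system evaluates $Q$ at $O(m)$ affine images of $z=(x,y)$. ∎

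### A.2 Local views

Set $\delta_0=K^{-5}$. Let $\mathbb F$ have size $q=K^{C_0}$, where $C_0$ is a sufficiently large absolute integer constant. For large $\nu$ we have $r,D+1\le K$. We may therefore assume that $(D/q)^\tau<\delta_0/8$ and $m^2/q=o(\delta_0^2)$.

Fix distinct $t_1,\dots,t_r\in\mathbb F$. For $z\in\mathbb F^m$, let $\Gamma_z$ be the curve of degree less than $r$ with $\Gamma_z(t_j)=\rho_j(z)$ for all $j$. A *view* is a triple $\gamma=(z,z_1,z_2)\in(\mathbb F^m)^3$, so there are $N=q^{3m}$ views. We also write $\gamma$ for the map
$$\gamma(\omega_0,\omega_1,\omega_2)=\Gamma_z(\omega_0)+\omega_1z_1+\omega_2z_2.$$

An *answer* to $\gamma$ is a trivariate polynomial $\sigma$ such that:

- its total degree is at most $rD$, and its degree in $\omega_2$ is at most $D$;
- $\Psi(z,\sigma(t_1,0,0),\dots,\sigma(t_r,0,0))=0$ for every identity $\Psi$.

If $\varphi$ is satisfiable, then $Q^*\circ\gamma$ is an answer to $\gamma$.

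Let $\mathcal D=\{\omega\in\mathbb F^3:\omega_1\ne0\}$. For a partial function $f$ from $\mathbb F^m$ to $\mathbb F$, define
$$\mathrm{agr}(f,\gamma)=\max_\sigma\Pr_{\omega\in\mathcal D}[\sigma(\omega)=f(\gamma(\omega))].$$
The maximum is over the answers to $\gamma$, and it is $0$ if there are none.

**Lemma 19.** *Let $f$ be a partial function that is nowhere equal to $Q^*$, or any partial function if $\varphi$ is unsatisfiable. Then $\mathbb E_\gamma\,\mathrm{agr}(f,\gamma)\le\delta_0$.*

*Proof.* As long as some polynomial of degree at most $D$ has agreement at least $\delta_0/8$ with what is left of $f$, record it and erase the points of agreement. This records at most $8/\delta_0$ polynomials $Q_j$, none equal to $Q^*$. Let $f_0$ be the remainder. Then
$$\mathrm{agr}(f,\gamma)\le\mathrm{agr}(f_0,\gamma)+\sum_j\mathrm{agr}(Q_j,\gamma).$$

Fill in the undefined values of $f_0$ independently and uniformly. By Hoeffding's inequality, a fixed polynomial matches $\delta_0q^m/8$ or more of the new values with probability at most $\exp(-\delta_0^2q^m/128)$. There are at most $q^{(D+1)^m}$ polynomials of degree at most $D$. By a union bound, some total extension of $f_0$ has agreement less than $\delta_0/4$ with all of them. By Theorem 17, its best agreement with a polynomial of degree at most $D$ on a random line has expectation less than $3\delta_0/8$.

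Fix $\omega_0$ and $\omega_1\ne0$, and choose a random view with $z_2\ne0$. The map $\omega_2\mapsto\gamma(\omega)$ parametrizes a uniformly random line, on which every answer has degree at most $D$. Averaging over $\omega_0$ and $\omega_1$ gives
$$\mathbb E_\gamma\,\mathrm{agr}(f_0,\gamma)\le3\delta_0/8+q^{-m}.$$

Each $Q_j$ violates an identity, whose left-hand side is then a nonzero polynomial in $z$ of degree $O(m)$. By the Schwartz–Zippel lemma, $Q_j\circ\gamma$ is an answer with probability $O(m/q)$. If it is not an answer, the same lemma shows that it equals any given answer on at most a fraction $rD/(q-1)$ of $\mathcal D$. Hence
$$\mathbb E_\gamma\,\mathrm{agr}(f,\gamma)\le\frac{3\delta_0}8+q^{-m}+\frac8{\delta_0}\cdot O\Big(\frac{m^2}q\Big)\le\delta_0.\qquad∎$$

### A.3 The Set Cover instance

*Proof of Lemma 16.* Let $\mathcal H$ be the family of maps $\mathbb F\to[K]$ from Section 4.1. A *site* is a triple
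$$v=(p,h,i)\in\mathbb F^m\times\mathcal H\times[q^{2m-2}].$$
The index $i$ only serves to make the number of sites equal to $N$.

Each view $\gamma$ has $K$ *slots*. Independently for each slot, draw $(\omega,h,i)$ uniformly from $\mathcal D\times\mathcal H\times[q^{2m-2}]$, and attach the slot to the site $(\gamma(\omega),h,i)$.

There is an element $(e,j)$ for each slot $e$ and each $j\in[K]$. There is also an element $(v,\{j,j'\})$ for each site $v$ and each pair of distinct $j,j'\in[K]$. The sets are as follows.

- For a site $v$ and $j\in[K]$, the **label set** $s(v,j)$ contains $(e,j)$ for every slot $e$ attached to $v$. It also contains $(v,\{j,j'\})$ for every $j'\ne j$.
- For a view $\gamma$ and an answer $\sigma$, the **test set** $s(\gamma,\sigma)$ contains $(e,h(\sigma(\omega)))$ for every slot $e$ of $\gamma$, where $(\omega,h,i)$ is the draw of $e$.

Equal test sets may be identified. If $\varphi$ is satisfiable, the canonical label set at $v=(p,h,i)$ is $s(v,h(Q^*(p)))$.

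The number of pairs $(\gamma,\sigma)$ is at most $Nq^{(rD+1)^3}=2^{O(m^6\log K)}\le2^\zeta$. Enumerating all views and candidate polynomials builds the instance in time $2^{O(\zeta)}$.

**Conclusion 1.** For fixed $\omega\in\mathcal D$, the point $\gamma(\omega)$ is uniform when $\gamma$ is. The number of slots attached to a site is therefore a sum of independent indicators with mean $K$. By Chernoff bounds, all sites have between $K/2$ and $2K$ slots, except with probability $2Ne^{-K/8}$. This is $o(1)$, because $\log N=O(\log\nu\log K)$ and $K\ge\log^8\nu$. Every set then has at most $3K$ elements.

**Conclusion 2.** Take all non-canonical label sets and the $N$ test sets $s(\gamma,Q^*\circ\gamma)$. The label sets leave exactly one element uncovered at each slot, and the test set of that slot's view contains it.

**Conclusion 3.** A *labeling* is a partial map $\xi$ from sites to $[K]$ such that no set $s(v,\xi(v))$ is canonical. A pair $(\gamma,\sigma)$ *matches* a slot of $\gamma$ with draw $(\omega,h,i)$ if $\xi(\gamma(\omega),h,i)=h(\sigma(\omega))$.

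Fix a labeling $\xi$ before the slots are drawn. For each point $p$, let
$$\mathcal L_p=\{y\in\mathbb F:\Pr_{h,i}[\xi(p,h,i)=h(y)]\ge2/K\}.$$
The function $\psi(h,j)=\Pr_i[\xi(p,h,i)=j]$ has mean at most $1/K$, so Lemma 11 gives $|\mathcal L_p|\le K^3$. In the satisfiable case, $Q^*(p)\notin\mathcal L_p$. We can thus split the lists into partial functions $f_1,\dots,f_{K^3}$, each satisfying the hypothesis of Lemma 19.

Call a view *bad* if $\sum_j\mathrm{agr}(f_j,\gamma)>1/K$, and *good* otherwise. The mean of this sum is at most $K^3\delta_0=K^{-2}$. So there are at most $N/K$ bad views, and they have at most $N$ slots in total.

If $\gamma$ is good, a pair $(\gamma,\sigma)$ matches a given slot of $\gamma$ with probability at most $3/K$. Indeed, $\sigma(\omega)\in\mathcal L_{\gamma(\omega)}$ has probability at most $1/K$. For every other $\omega$, the conditional probability of a match is below $2/K$.

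Now fix a set $Y$ of pairs $(\gamma,\sigma)$. The number of slots of good views that are matched by some pair of $Y$ is a sum of independent indicators, with mean at most $3|Y|$. Such a sum reaches $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. We take $t=2\zeta(|Y|+N)$.

There are at most $(K+1)^N\le2^{\zeta N}$ labelings, and at most $2^{\zeta j}$ sets $Y$ of size $j$. The total failure probability is thus at most $\sum_{j\ge0}2^{-\zeta(j+N)}=o(1)$. Outside this event, and counting the bad views as well, every $\xi$ and every $Y$ satisfy
$$\#\{\text{slots matched by a pair of }Y\}\le3\zeta(|Y|+N).\tag{5}$$

Let $T$ be any cover. The elements $(v,\{j,j'\})$ force $T$ to omit at most one label set per site. The non-canonical label sets that it omits therefore define a labeling $\xi$. Let $Y$ contain one pair $(\gamma,\sigma)$ for each test set of $T$, so that $\ell(T)=\kappa|Y|$.

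Suppose that $\xi(v)=j$ and that the slot $e$ is attached to $v$. The only label set containing $(e,j)$ is omitted, so a test set of $T$ covers this element. Hence $e$ is matched by a pair of $Y$. Every site has at least $K/2$ slots. By (5), the number of omitted non-canonical label sets is at most
$$\frac2K\cdot3\zeta(|Y|+N)=\ell(T)+\kappa N.\qquad∎$$

## References

[AAB+] H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis, C. Dan. Bilu–Linial stability, certified algorithms and the Independent Set problem. ESA 2019. arXiv:1810.08414.

[BFL] L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1, 1991.

[Chv] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4, 1979.

[DH] I. Dinur, P. Harsha. Composition of low-error 2-query PCPs using decodable PCPs. *SIAM Journal on Computing* 42, 2013.

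[DV] S. Dobzinski, J. Vondrák. From query complexity to computational complexity. STOC 2012.

[FKS] Z. Friggstad, K. Khodamoradi, M. R. Salavatipour. Exact algorithms and lower bounds for stable instances of Euclidean $k$-means. SODA 2019.

[GLL] A. Gupta, E. Lee, J. Li. A local search-based approach for set covering. SOSA 2023. arXiv:2211.04444.

[GMP] A. Ganesh, B. M. Maggs, D. Panigrahi. Robust algorithms for TSP and Steiner tree. ICALP 2020. arXiv:2005.08137.

[GS] V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory* 45, 1999.

[HKSS] P. Harsha, M. Kumar, R. Saptharishi, M. Sudan. An improved line-point low-degree test. FOCS 2024. arXiv:2311.12752.

[KMN] R. Klasing, T. Mömke, É. Naquin. A reusable framework for robust approximation algorithms in the interval uncertainty model. arXiv:2609.11621, 2026.

[KZ06] A. Kasperski, P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters* 97, 2006.

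[KZ26] A. Kasperski, P. Zieliński. Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935, 2026.

[LM] E. Lee, P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. ITCS 2024. arXiv:2309.04099.

[MM] K. Makarychev, Y. Makarychev. Certified algorithms: worst-case analysis and beyond. ITCS 2020.

[MoR] D. Moshkovitz, R. Raz. Two-query PCP with subconstant error. *Journal of the ACM* 57, 2010.

[Par] O. Paradise. Smooth and strong PCPs. ITCS 2020.

[VV] L. G. Valiant, V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.
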